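# A boundary barrier for non-crossing quantile regression using kernel constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous non-crossing quantile regression (SNQR), proposed by Liu and Wu, prevents crossing by ordering the coefficients of kernel expansions. They left the asymptotic behaviour of its nonlinear version open. We study it on a bounded convex domain in $\mathbb R^d$, under regularity conditions on the design and error densities. The kernel is a fixed non-negative, continuous, translation-invariant Mercer kernel with sufficient decay, rescaled by an arbitrary bandwidth. Suppose that it is Gaussian, or that $d\ge2$ and either the kernel is isotropic or the boundary is smooth and positively curved. Then two lower bounds hold whenever a spacing between the true quantile functions lies in a certain open dense set, which contains polynomials. First, no estimator with ordered coefficients is consistent in the supremum norm. Second, the excess risk of SNQR is at least of order $n^{-1/(d+1)}$, even if an oracle selects the bandwidth and penalty from a grid of size $\exp\{o(\sqrt n)\}$. For quantile functions that are Hölder continuous of order $1/2$, this rate is attained by a band-limited kernel and, up to a logarithmic factor, by the Gaussian kernel. In one example to which the lower bounds apply, sorted individual estimates converge at a nearly parametric rate.

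**Keywords:** boundary effect; convergence rate; kernel; lower bound; multiple quantile regression; non-crossing

## 1. Introduction

Quantile regression (QR), introduced by Koenker and Bassett (1978), describes a conditional distribution through its quantile functions. The true functions are ordered, but their estimates need not be.

Several remedies are available. He (1997) used a location-scale model, Takeuchi, Le, Sears and Smola (2006) constrained the fits at the design points, and Bondell, Reich and Wang (2010) constrained linear and spline fits. Dette and Volgushev (2008) and Chernozhukov, Fernández-Val and Galichon (2010) monotonised preliminary estimates. Aubin-Frankowski and Szabó (2020) used second-order cone constraints. The SNQR method of Liu and Wu (2011) expands every quantile function in one non-negative kernel and requires the coefficients to increase with the quantile level. These linear constraints exclude crossing on the whole domain. Liu and Wu developed asymptotic theory for linear models and posed the nonlinear case as an open problem.

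Under their constraints, the spacing between two fitted functions is a kernel mixture with non-negative coefficients. The closest earlier result that we know is Example 2 of Marteau-Ferey, Bach and Rudi (2020), who observed that such mixtures of a fixed Gaussian kernel cannot approximate a narrower function. That obstruction disappears if the bandwidth shrinks. Indeed, on the whole line, non-negative Gaussian mixtures approximate sufficiently regular densities to arbitrarily high order (Kruijer, Rousseau and van der Vaart 2010). Gaussian kernel QR without constraints also adapts to smoothness. For bounded responses it nearly attains the rate $n^{-2\beta/(2\beta+d)}$ for $\beta$-smooth functions (Eberts and Steinwart 2013), the optimal rate familiar from Stone (1982). One might therefore expect a well-tuned SNQR to do the same.

In this paper, we show that it does not. Under the conditions of Section 3, non-negative mixtures centred in the domain have a boundary layer that no choice of coefficients removes. The conditions cover the Gaussian kernel on every convex domain. On a ball of dimension at least two, they cover every non-negative continuous translation-invariant kernel that decays like $|x|^{-d-2}$ or faster. For an open dense set of true spacings, bandwidth $\sigma\le1$ then costs an excess risk of at least order $\sigma$. We also prove that no penalty parameter brings the risk below order $1/(n\sigma^d)$ when $\sigma$ is small and $n\sigma^d$ is large. Together these bounds lead to the rate $n^{-1/(d+1)}$ for SNQR tuned over a grid, and we show that the exponent is sharp. It is the rate for $\beta=1/2$, however smooth the true functions are.

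The heteroscedastic simulation model of Liu and Wu illustrates the difficulty. There $Y=2\sin(\pi X)+0.5(1+X^2)\epsilon$, with $X$ uniform on $[-1,1]$ and $\epsilon$ standard normal. Each spacing is proportional to $1+x^2$ and has positive slope at $x=1$. A non-negative combination of Gaussian bumps centred in $[-1,1]$ cannot have positive slope there. Our results show that narrowing the bumps leaves an error of fixed height.

Section 2 recalls the estimator. Section 3 gives the lower bounds and the matching upper bounds, and Section 4 applies them to three examples. Section 5 discusses their scope. All proofs are in the appendix.

## 2. Methodology

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. The domain $\mathcal X\subset\mathbb R^d$ of $X$ is compact and convex, with non-empty interior. Fix $K\ge2$ levels $0<\tau_1<\dots<\tau_K<1$ and weights $W_k>0$. Write $f_k^*$ for the conditional $\tau_k$th quantile function and $\rho_\tau(z)=z\{\tau-I(z<0)\}$ for the check function.

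### 2.1. Kernel constraints

For a kernel $\kappa$ and a bandwidth $\sigma>0$, put $\kappa_\sigma(x)=\kappa(x/\sigma)$. Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $\kappa_\sigma(x-x')$ on $\mathbb R^d$, with norm $\|\cdot\|_\sigma$. SNQR takes $f_k=b_k+h_k$ with $h_k=\sum_iw_{ki}\kappa_\sigma(\cdot-x_i)$. For $\lambda>0$, it solves

$$\min\ \sum_{k=1}^KW_k\sum_{i=1}^n\rho_{\tau_k}\{y_i-f_k(x_i)\}+\lambda\sum_{k=1}^K\|h_k\|_\sigma^2,\tag{1}$$

$$\text{subject to}\quad b_k\le b_{k+1},\quad w_{ki}\le w_{k+1,i}\quad\text{for all }i\text{ and }k<K.\tag{2}$$

This convex quadratic programme has a solution, and our statements apply to every solution. Denote by $\mathcal F_{n,\sigma}$ the set of all $f=(f_1,\dots,f_K)$ allowed by (2). Each spacing $f_{k+1}-f_k$ of such an $f$ belongs to the following cone of functions on $\mathcal X$:

$$\mathcal M_\sigma=\{b+\kappa_\sigma*\nu:\ b\ge0,\ \nu\text{ a finite non-negative measure on }\mathcal X\}.$$

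### 2.2. Excess risk

We measure accuracy by the difference between the test error and the Bayes error,

$$\mathcal E(f)=\sum_{k=1}^KW_k\,E\big[\rho_{\tau_k}\{Y-f_k(X)\}-\rho_{\tau_k}\{Y-f_k^*(X)\}\big],$$

where $f$ is held fixed in the expectation. Put $H(t)=\min(t^2,|t|)$. Under Condition C below,

$$c\sum_k\int_{\mathcal X}H(f_k-f_k^*)\le\mathcal E(f)\le C\sum_k\int_{\mathcal X}H(f_k-f_k^*).\tag{3}$$

Thus lower bounds for $\mathcal E$ also hold for the integrated squared error. Here and below, $c$ and $C$ are positive constants that may change between occurrences and do not depend on $n$, $\sigma$ or $\lambda$.

## 3. Theoretical properties

We first study approximation by $\mathcal M_\sigma$, and then turn to estimation.

### 3.1. The boundary layer of non-negative kernel mixtures

**Condition A:** The function $\kappa$ is continuous, even and positive definite, with $\kappa(0)=1$ and $0\le\kappa(x)\le C(1+|x|)^{-d-2}$.

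For a unit vector $\theta$, define the marginal $\varphi_\theta(t)=\int_{\theta^\perp}\kappa(t\theta+z)\,dz$, with $\varphi_\theta=\kappa$ when $d=1$. Call $\theta$ *smooth* if $\varphi_\theta$ is differentiable at zero. Almost every boundary point of a convex body has a unique normal, so the next condition makes sense. When $d=1$, surface measure is counting measure on the two endpoints.

**Condition B:** The normal is smooth at almost every point of $\partial\mathcal X$.

**PROPOSITION 1** *Under Condition A, Condition B holds in each of the following cases:*

1. *$d\ge2$ and $\partial\mathcal X$ is a $C^2$ surface with positive Gaussian curvature;*
2. *$d\ge2$ and $\kappa$ is isotropic;*
3. *$\kappa$ is the Gaussian kernel $\exp(-|x|^2)$, or its Fourier transform has compact support.*

The first two cases need no differentiability of $\kappa$. They include, for instance, the kernel $\exp(-|x|)$.

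After magnification near a boundary point, the domain becomes a half-space and a continuous function becomes constant. The following lemma is therefore the source of the boundary layer.

**LEMMA 1** *Assume Condition A and let $\theta$ be smooth. No non-negative measure $\nu$ on the half-space $\Pi=\{z:\theta^{\mathrm T}z\ge0\}$ satisfies $\kappa*\nu=1$ on $\Pi$.*

Measures of constant potential are a classical subject (Fuglede 1960). On an interval, Gatheral, Schied and Slynko (2012) showed that they exist for convex decreasing kernels and fail to exist for some analytic kernels, including the Gaussian. Our proof borrows the orthogonality of innovations from linear prediction theory.

Let $\mathcal G$ be the set of strictly positive continuous functions $g$ on $\mathcal X$ such that

$$\max_{\partial\mathcal X}g>\min_{\mathcal X}g\qquad\text{and}\qquad g\notin\mathcal M_\sigma\ \text{ for every }\sigma>0.\tag{4}$$

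The first requirement prevents the intercept from absorbing the boundary values. The second says that $g$ is not itself a non-negative mixture.

**THEOREM 1** *Assume Conditions A and B, and let $g\in\mathcal G$. There is $c>0$ such that, for all $\sigma>0$ and $\tilde g\in\mathcal M_\sigma$,*

$$\sup_{\mathcal X}|\tilde g-g|\ge c,\qquad\int_{\mathcal X}H(\tilde g-g)\ge c\min(\sigma,1).$$

Boundary bias is familiar for kernel smoothers with prescribed weights (Fan and Gijbels 1996). Theorem 1 applies to the best non-negative weights, chosen with full knowledge of $g$.

**PROPOSITION 2** *Under Conditions A and B, $\mathcal G$ is open and dense, in the supremum norm, among the strictly positive continuous functions. For the Gaussian kernel, it contains every strictly positive $C^1$ function whose outward normal derivative is positive at some boundary point with a unique normal.*

In particular, $\mathcal G$ contains polynomials arbitrarily close to any positive continuous function. Allowing all bandwidths thus leaves the non-negative coefficient model nowhere dense.

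### 3.2. Lower bounds for constrained estimation

**Condition C:** The density $p$ of $X$ is bounded away from zero and infinity on $\mathcal X$, the $f_k^*$ are continuous, and $E|Y|<\infty$. The conditional density $q(y\mid x)$ is bounded, is bounded away from zero on $[-L,L]\times\mathcal X$ for every $L$, and satisfies

$$\int\frac{q(y+t\mid x)^2}{q(y\mid x)}\,dy\le1+Ct^2\qquad(|t|\le1,\ x\in\mathcal X).$$

**Condition D:** For some $k<K$, the spacing $g=f_{k+1}^*-f_k^*$ belongs to $\mathcal G$.

Given such a design density, Condition C holds for $Y=m(X)+s(X)\epsilon$ with independent normal errors and continuous $m$ and $s>0$. Condition D then says that $s\in\mathcal G$.

Our first statistical bound concerns the constraints alone. It applies whatever loss, penalty or tuning rule is used.

**THEOREM 2** *Assume Conditions A–D. There is $c>0$ for which the following hold.*

1. *For every sample, every $\sigma>0$ and every $f\in\mathcal F_{n,\sigma}$,*
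$$\max_k\sup_{\mathcal X}|f_k-f_k^*|\ge c,\qquad\mathcal E(f)\ge c\min(\sigma,1).$$
2. *With probability tending to one, $\inf_{\sigma>0}\inf_{f\in\mathcal F_{n,\sigma}}\mathcal E(f)\ge cn^{-1/d}$.*

For SNQR itself, a small bandwidth also carries a cost in variance. The next result allows every $\lambda>0$, including values at which the fit nearly interpolates.

**PROPOSITION 3** *Assume Conditions A and C, and suppose that some true spacing is non-constant. Let $\Omega_n=\{\sum_i|y_i|\le n(E|Y|+1)\}$. There are positive constants $N_0,\sigma_0,c,C$ such that, whenever $\sigma\le\sigma_0$, $n\sigma^d\ge N_0$ and $\lambda>0$,*

$$P\Big\{\Omega_n\text{ occurs and some solution }\hat f\text{ of (1)–(2) has }\mathcal E(\hat f)\le\frac{c}{n\sigma^d}\Big\}\le C\exp(-c\sigma^{-d}).$$

The exponential bound allows us to treat very large tuning grids.

**THEOREM 3** *Assume Conditions A–D. Let $\Gamma_n\subset(0,\infty)^2$ be non-random finite sets with $\log|\Gamma_n|=o(\sqrt n)$. There is $c>0$ such that, with probability tending to one,*

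$$\mathcal E(\hat f)\ge c\,n^{-1/(d+1)}$$

*for every $(\sigma,\lambda)\in\Gamma_n$ and every corresponding solution $\hat f$ of (1)–(2).*

The bound covers selection from $\Gamma_n$ by a tuning set, by cross-validation, or by an oracle that knows the distribution.

### 3.3. Attainment of the lower bound

**THEOREM 4** *Assume Condition C, and let the $f_k^*$ be Hölder continuous of order $1/2$. Take $\lambda=n\sigma^{d+1}$. Then SNQR satisfies $\mathcal E(\hat f)=O_p(\sigma)$ in both of the following cases:*

1. *$\kappa(x)=\prod_{j=1}^d\{\sin(x^{(j)})/x^{(j)}\}^{2d+2}$, where $x^{(j)}$ is the $j$th coordinate, and $\sigma=n^{-1/(d+1)}$;*
2. *$\kappa(x)=\exp(-|x|^2)$ and $\sigma=\{(\log n)^{d/2}/n\}^{1/(d+1)}$.*

Both kernels satisfy Conditions A and B. Hence, under Condition D and the assumptions of Theorem 4, the order $n^{-1/(d+1)}$ is exact for the first kernel. It is exact up to a logarithmic factor for the second.

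## 4. Examples

In the first two examples, $\epsilon\sim N(0,1)$ is independent of $X$ and the kernel is Gaussian.

**Example 1** (*The heteroscedastic model of Liu and Wu*) The model of Section 1 satisfies Conditions A–D, by Propositions 1 and 2. With $\sigma=1$, the bandwidth used in their simulations, the excess risk stays above a positive constant for all $n$ and $\lambda$. The best rate available from tuning over a grid as in Theorem 3 lies between $n^{-1/2}$ and $n^{-1/2}(\log n)^{1/4}$. No tuning gives consistency in the supremum norm.

**Example 2** (*A correctly specified kernel model*) Let $X$ be uniform on the unit ball and let

$$Y=\{2-\exp(-|X|^2)\}\,\epsilon .$$

Every quantile function is a constant plus a multiple of one kernel section. The spacings have positive outward derivative, so Theorems 2 and 3 apply. Yet individual estimation, that is, (1) without (2), is nearly parametric here.

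**Example 3** (*A cube with an aligned kernel*) Let $\mathcal X=[0,1]^d$ and $\kappa(x)=\exp(-\sum_j|x^{(j)}|)$. Assume Condition C and $f_k^*\in C^{2d}(\mathcal X)$. The marginals normal to the faces are multiples of $e^{-|t|}$, so Condition B fails.

**PROPOSITION 4** *Take $\lambda=n^{1-\gamma}$.*

1. *In Example 2, let $\sigma=1$ and $0<\gamma<1$. The individual estimates have excess risk $O_p(n^{-\gamma})$. So do the non-crossing estimates obtained by sorting them at each $x$.*
2. *In Example 3, every strictly positive $C^{2d}$ function belongs to $\mathcal M_\sigma$ for all small $\sigma$. For every sufficiently small fixed $\sigma$ and $0<\gamma<\min(2/3,2/d)$, SNQR has excess risk $O_p(n^{-\gamma})$.*

The first part shows that the loss comes from ordering the coefficients, and is not a cost of non-crossing itself. The second shows that Condition B cannot be omitted from Proposition 2. Since $\min(2/3,2/d)>1/(d+1)$, one kernel escapes the barrier on the cube for all smooth models. On a ball of dimension at least two, no kernel satisfying Condition A does so.

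## 5. Discussion

Under Conditions A–D, coefficient ordering and grid tuning limit SNQR to the rate $n^{-1/(d+1)}$. The constants in the lower bounds may be small, so the results are compatible with the gains that Liu and Wu observed at $n=100$. Homoscedastic models have constant spacings and are not covered.

Our proofs use a fixed kernel shape and centres inside the domain, as in the original proposal. They do not address exterior centres or kernels whose shape changes with $n$. We have also not determined whether the logarithmic factor for the Gaussian kernel is necessary.

## Appendix

Unless another set is indicated, $\|\cdot\|_1$ is the $L^1(\mathcal X)$ norm. We write $B(x,r)$ for a ball and $|S|$ for the volume or cardinality of a set.

At an error $e$, the conditional excess check loss is $\int_0^e\int_0^sq\{f_k^*(x)+u\mid x\}\,du\,ds$. It lies between $cH(e)$ and $CH(e)$, which proves (3). We also use

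$$H(s+t)\le4H(s)+4H(t),\qquad|t|\le\delta+H(t)/\delta\quad(0<\delta\le1).\tag{A1}$$

In particular, $\|f_k-f_k^*\|_1\le C\mathcal E(f)^{1/2}$ when $\mathcal E(f)\le1$.

Under Condition A, the Fourier transform $\hat\kappa$ is non-negative, bounded and integrable. For $h\in\mathcal H_\sigma$ and points $z_j$ at mutual distances at least $\sigma$,

$$\int_{\mathbb R^d}h^2\le C\sigma^d\|h\|_\sigma^2,\qquad\sum_jh(z_j)^2\le C\|h\|_\sigma^2.\tag{A2}$$

The first bound follows from $\|h\|_\sigma^2=(2\pi)^{-d}\int|\hat h|^2/\widehat{\kappa_\sigma}$. The second holds because the Gram matrix of the $z_j$ has bounded row sums.

Put $\omega(z)=(1+|z|)^{-d-1}$ and

$$T_\sigma v(x)=\sigma^{-d}\int_{\mathcal X}\omega\{(x-z)/\sigma\}\,v(z)\,dz.$$

The surface area of $\partial\mathcal X$ inside a ball of radius $s$ is at most $Cs^{d-1}$. Hence, for $v\ge0$,

$$T_\sigma1\le C,\qquad\int_{\mathcal X}T_\sigma v\le C\|v\|_1,\qquad\int_{\partial\mathcal X}T_\sigma v\le C\sigma^{-1}\|v\|_1.\tag{A3}$$

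Finally, for $\sigma\le1$ and a non-negative measure $\nu$ on $\mathcal X$,

$$\int\omega\{(x-z)/\sigma\}\,\nu(dz)\le C\,T_\sigma(\kappa_\sigma*\nu)(x).\tag{A4}$$

It suffices to check this for a point mass at $z$. In that case it follows because $\kappa\ge1/2$ near zero and, by convexity, $|\mathcal X\cap B(z,s)|\ge cs^d$ for $s\le1$.

**Proof of Proposition 1** The Fourier transform of $\varphi_\theta$ is $r\mapsto\hat\kappa(r\theta)$. Thus $\theta$ is smooth whenever $\int|r|\hat\kappa(r\theta)\,dr<\infty$. This proves case 3.

If $d\ge2$, integrating $\hat\kappa$ in polar coordinates shows that this integral is finite for almost every $\theta$. In case 2 it is therefore finite for every $\theta$. In case 1 the Gauss map is a $C^1$ diffeomorphism, so the boundary points with non-smooth normals form a null set. ■

**Proof of Lemma 1** Suppose that $\nu$ exists. Since $\kappa\ge1/2$ near zero, the $\nu$-masses of unit balls are uniformly bounded. Average $\nu$ over translations from an expanding cube in $\theta^\perp$, and take a vague limit point. By the mass bound and the decay of $\kappa$, the limit still has potential one on $\Pi$. It is invariant under translations in $\theta^\perp$. It is therefore the product of Lebesgue measure and a measure on $[0,\infty)$, which we again call $\nu$.

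Write $\varphi=\varphi_\theta$. This function is continuous, even and positive definite, with $\varphi(t)\le C(1+|t|)^{-3}$. The potential $V=\varphi*\nu$ is bounded, equals one on $[0,\infty)$, and tends to zero at $-\infty$.

Let $\mathcal K$ be the reproducing kernel Hilbert space of $\varphi$, and let $\mathcal K_a$ be the closed span of $\{\varphi(\cdot-t):t\ge a\}$. For $s>0$, set

$$\mu_s=\nu-\nu*\delta_s,\qquad D_s=\varphi*\mu_s=V-V(\cdot-s).$$

Then $D_s$ vanishes on $[s,\infty)$. If $\mu_{s,L}$ is the restriction of $\mu_s$ to $[0,L]$, then

$$\|\varphi*\mu_{s,L}\|_{\mathcal K}^2=\int D_s\,d\mu_{s,L}-\int_{[0,L]}\int_{(L,\infty)}\varphi(t-t')\,\mu_s(dt')\,\mu_s(dt).$$

The first term is constant for $L>s$. The second is bounded in absolute value by $C\sum_{i,j\ge0}(1+i+j)^{-3}<\infty$. Since $\varphi*\mu_{s,L}\to D_s$ pointwise, the convergence is also weak in $\mathcal K$. Consequently $D_s\in\mathcal K_0$ and $D_s\perp\mathcal K_s$.

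Now define

$$G_s=\int_{[0,s]}\{\varphi(\cdot-t)-\varphi(\cdot-t-s)\}\,\nu(dt).$$

For $L>s$ we have $\varphi*\mu_{s,L}-G_s\in\mathcal K_s$, and hence $D_s-G_s\in\mathcal K_s$. By orthogonality,

$$\|D_s\|_{\mathcal K}^2\le\|G_s\|_{\mathcal K}^2\le2\nu([0,s])^2\{\varphi(0)-\varphi(s)\}.$$

Translations preserve the norm, and $D_s(\cdot-is)\in\mathcal K_{is}\ominus\mathcal K_{(i+1)s}$. Thus $D_1=\sum_{i=0}^{j-1}D_{1/j}(\cdot-i/j)$ is an orthogonal sum, and

$$\|D_1\|_{\mathcal K}^2=j\|D_{1/j}\|_{\mathcal K}^2\le2\nu([0,1])^2\,j\{\varphi(0)-\varphi(1/j)\}.$$

The right side tends to zero because $\varphi'(0)=0$. Hence $V$ is periodic, which contradicts its limits at $\pm\infty$. ■

The proof of Theorem 1 treats large and small bandwidths by separate lemmas.

**LEMMA A1** *Assume Condition A. Let $g_m\in\mathcal M_{\sigma_m}$, with $\inf_m\sigma_m>0$ and $\sup_m\|g_m\|_1<\infty$. Then a subsequence converges uniformly to a member of some $\mathcal M_\sigma$.*

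**Proof** Write $g_m=b_m+\kappa_{\sigma_m}*\nu_m$. Since $\int_{\mathcal X}\kappa_{\sigma_m}(x-z)\,dx\ge c$ for $z\in\mathcal X$, both $b_m$ and $\nu_m(\mathcal X)$ are bounded. Pass to a subsequence along which $b_m$ and $1/\sigma_m$ converge and $\nu_m$ converges weakly. Equicontinuity gives uniform convergence. The limit has the stated form, and is constant if $\sigma_m\to\infty$. ■

**LEMMA A2** *Assume Condition A and let $g$ be continuous. Suppose that $x_0\in\partial\mathcal X$ has a unique normal, that this normal is smooth, and that $g(x_0)>\min g$. There are no sequences $\sigma_m\to0$ and $g_m\in\mathcal M_{\sigma_m}$ with*

$$\|g_m-g\|_1\to0\qquad\text{and}\qquad T_{\sigma_m}|g_m-g|(x_0)\to0.$$

**Proof** Suppose otherwise. Take $x_0=0$ and write $g_m=b_m+\kappa_{\sigma_m}*\nu_m$. Since $\int(b_m-g)_+\to0$, we have $\limsup b_m\le\min g$. Thus $s_m=g(0)-b_m\ge c$ for large $m$.

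Let $\tilde\nu_m$ be the image of $\nu_m/s_m$ under $z\mapsto z/\sigma_m$, and let $V_m=\kappa*\tilde\nu_m$. On $\mathcal X_m=\mathcal X/\sigma_m$,

$$V_m(z)-1=\{g_m(\sigma_mz)-g(0)\}/s_m.$$

The hypothesis and the continuity of $g$ give $\int_{\mathcal X_m}\omega|V_m-1|\to0$. By (A4), $\int\omega\,d\tilde\nu_m$ is bounded.

The sets $\mathcal X_m$ lie in the tangent half-space $\Pi$, and each interior point of $\Pi$ belongs to them eventually. A subsequence of $\tilde\nu_m$ converges vaguely to a measure $\nu$ on $\Pi$ with $\int\omega\,d\nu<\infty$. For each $z$, the ratio $\kappa(z-\cdot)/\omega$ vanishes at infinity, so $V_m\to\kappa*\nu$ pointwise. The limit is continuous, and Fatou's lemma shows that it equals one on $\Pi$. This contradicts Lemma 1. ■

**Proof of Theorem 1** If the second bound fails, there are $g_m\in\mathcal M_{\sigma_m}$ such that $e_m=g_m-g$ satisfies $\int H(e_m)=o\{\min(\sigma_m,1)\}$. By (A1), $\|e_m\|_1\to0$. Lemma A1 and (4) force $\sigma_m\to0$.

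By (A3), $\int_{\partial\mathcal X}T_{\sigma_m}H(e_m)\to0$. Along a subsequence the integrand tends to zero almost everywhere on the boundary. By (A1), so does $T_{\sigma_m}|e_m|$. The set $\{x\in\partial\mathcal X:g(x)>\min g\}$ is non-empty and relatively open, and so has positive surface measure. By Condition B it contains a point that contradicts Lemma A2.

If the first bound fails, we may take $\sup|e_m|\to0$. Again $\sigma_m\to0$, and now $T_{\sigma_m}|e_m|\to0$ everywhere. The same contradiction follows. ■

**Proof of Proposition 2** Openness follows from the first bound in Theorem 1.

For density, start from a positive continuous $g$. After an arbitrarily small change, it satisfies the first requirement in (4). Fix $\varepsilon>0$ and an interior point $z_0$, and put

$$g_m(x)=g(x)+\varepsilon(1-m|x-z_0|)_+.$$

For large $m$, the function $g_m$ also satisfies that requirement. Suppose that $g_m\in\mathcal M_{\sigma_m}$ for all large $m$. We have $\|g_m-g\|_1\to0$, but no subsequence converges uniformly. Lemma A1 therefore gives $\sigma_m\to0$. At every boundary point, $T_{\sigma_m}|g_m-g|\le C\sigma_m\to0$, contrary to Lemma A2. Hence some $g_m$ belongs to $\mathcal G$.

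For the last assertion, let $\theta$ be the inner normal at the given point $x_0$. Since $g$ initially decreases in direction $\theta$, we have $g(x_0)>\min g$. Every Gaussian bump centred in $\mathcal X$ has non-negative derivative at $x_0$ in direction $\theta$. Thus $g$ belongs to no $\mathcal M_\sigma$. ■

Very small bandwidths fail because of gaps in the design.

**LEMMA A3** *Assume Conditions A and C, and let some true spacing $g$ be non-constant. For each $N_0>0$ there is $c>0$ such that, with probability tending to one, $\mathcal E(f)\ge c$ for all $\sigma\le(N_0/n)^{1/d}$ and all $f\in\mathcal F_{n,\sigma}$.*

**Proof** Choose $\delta>0$ and a ball $B\subset\mathcal X$ on which $g\ge\min g+2\delta$. Write the fitted spacing as $b+U$, where $U=\kappa_\sigma*\nu$ and $\nu$ is carried by the design points. Put $e=b+U-g$. It suffices to bound $\|e\|_1$ below.

If $b>\min g+\delta$, then $\|e\|_1\ge\int(b-g)_+\ge c$. Otherwise $s=\min g+2\delta-b\ge\delta$. In that case $U\ge s-|e|$ on $B$ and $U\le Cs+|e|$ on $\mathcal X$. If $x$ is at distance at least $R\sigma$ from all design points, then Condition A and (A4) give

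$$U(x)\le CR^{-1}T_\sigma U(x)\le CR^{-1}\{s+T_\sigma|e|(x)\}.$$

Fix $R$ so that the last factor $CR^{-1}$ is at most $1/2$. Let $Z_n$ consist of the points of $B$ at distance at least $R(N_0/n)^{1/d}$ from the design. On $Z_n$ we have $\delta/2\le|e|+T_\sigma|e|$. Integration and (A3) give $\|e\|_1\ge c|Z_n|$.

Finally, $E|Z_n|\ge|B|(1-C/n)^n\ge c$ for large $n$. Changing one design point changes $|Z_n|$ by at most $C/n$, so its variance is $O(1/n)$. Hence $|Z_n|\ge c$ with probability tending to one. ■

**Proof of Theorem 2** Part 1 follows from Theorem 1, (3) and (A1). For part 2, use part 1 when $\sigma\ge n^{-1/d}$ and Lemma A3 otherwise. ■

**Proof of Proposition 3** We show that SNQR cannot stay close to the truth under many small shifts of the responses. A change of measure, in the spirit of Assouad's method (Tsybakov 2009), then completes the proof.

Put $N=n\sigma^d$. The $h_k$ in a solution are unique by strict convexity. Among all solutions, let $f$ be the one with the smallest excess risk. It is unique because $\mathcal E$ is strictly convex and coercive in the intercepts. It suffices to consider this solution. Comparison with the zero function gives, on $\Omega_n$,

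$$\sum_{i,k}|f_k(x_i)|+\lambda\sum_k\|h_k\|_\sigma^2\le Cn.\tag{A5}$$

If $\lambda>C_1N$, then (A2) gives $\int h_k^2\le C/C_1$. For a large fixed $C_1$, the fitted spacings are too close to constants to approximate the non-constant true spacing, and $\mathcal E(f)\ge c$. We may therefore assume that $\lambda\le C_1N$.

Set $\delta=1/400$ and $t=\eta/\sqrt N$. We shall choose $\eta$ small, then $N_0$ large, and then a further constant $\varepsilon$ small. The constants $c$ and $C$ in Steps 1–4 do not depend on these three choices.

*Step 1: perturbations.* Choose $r_0\in(0,1)$ and $z_*$ such that $\kappa\ge7/8$ on $B(0,2r_0)$ and $\kappa\le1/8$ on $B(z_*,2r_0)$. Let $\chi$ be the uniform density on $B(0,r_0)$ minus the uniform density on $B(z_*,r_0)$. Put $v=\kappa*\chi$, so that $v\ge3/4$ on $B(0,r_0)$. Fix $R\ge4$ so large that $\chi$ is supported in $B(0,R/2)$ and

$$\sum_{j\in\mathbb Z^d\setminus\{0\}}|v(x-Rj)|\le1/8\qquad(|x|\le r_0).$$

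Let $z_1,\dots,z_M$ be the points of $R\sigma\mathbb Z^d$ with $B(z_j,R\sigma/2)\subset\mathcal X$. Then $M\asymp\sigma^{-d}$ for $\sigma\le\sigma_0$. Call $B_j=B(z_j,r_0\sigma)$ a *cell*. For $a\in\{-2,\dots,2\}^M$, define

$$u_a(x)=t\sum_ja_jv\{(x-z_j)/\sigma\}.$$

We have $|u_a|\le Ct$, and $a_ju_a\ge t/2$ on $B_j$ whenever $a_j=\pm1$. The reproducing property gives $\langle h,u_a\rangle_\sigma=t\sum_ja_j\int h(z_j+\sigma z)\chi(z)\,dz$. Since $\int\chi=0$, it follows that

$$|\langle h,u_a\rangle_\sigma|\le CtM\|b+h\|_1\qquad\text{for every constant }b.\tag{A6}$$

*Step 2: most cells contain many small residuals.* Write $r_{ik}=y_i-f_k(x_i)$. Call a cell *rich* if it contains at least $c_1Nt$ design points with $\min_k|r_{ik}|\le t/8$. We claim that, for a suitable fixed $c_1>0$,

$$P(\Omega_n\text{ occurs and more than }3\delta M\text{ cells are not rich})\le2e^{-M}.\tag{A7}$$

Each cell has probability at least $4c_0\sigma^d$ for some $c_0>0$. Apply the binomial Chernoff bound to every union of $\lceil\delta M\rceil$ cells. Except with probability $2^Me^{-cNM}$, all but $\delta M$ cells contain at least $2c_0N$ design points.

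Call $x_i$ *central* if $\max_k|f_k(x_i)|\le L$. For a large fixed $L$, (A5) shows that at most $c_0\delta NM$ points are not central on $\Omega_n$. When both events hold, all but $2\delta M$ cells contain at least $c_0N$ central points.

Now condition on the design. Let $I_i=\{y_i\}$ if some $r_{ik}$ is zero. Otherwise, let $I_i$ be the component of $\mathbb R\setminus\{f_1(x_i),\dots,f_K(x_i)\}$ containing $y_i$. For any $y'\in\prod_iI_i$, the objectives for $y$ and $y'$ differ by a constant near $f$. By convexity, $f$ is also a solution for $y'$, and the two solution sets agree near $f$. Convexity of $\mathcal E$ then shows that $f$ is the selected solution for $y'$.

The boxes $\prod_iI_i$ thus partition $\mathbb R^n$, and $f$ is constant on each. Fix the set of degenerate coordinates and their values. The corresponding boxes are disjoint open sets in the other coordinates, so there are countably many. By Fubini's theorem, given the box, those other responses are independent with densities $q(\cdot\mid x_i)$ truncated to $I_i$.

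A central point has conditional probability at least $ct$ of satisfying $\min_k|r_{ik}|\le t/8$. Indeed, this is certain if $I_i$ has length at most $t/8$. Otherwise $I_i$ contains an interval of length $t/8$ adjacent to an endpoint in $[-L,L]$, and $q$ is bounded below there.

For small $c_1$, the Chernoff bound now shows that each cell with at least $c_0N$ central points fails to be rich with conditional probability at most $e^{-cNt}$. These events are conditionally independent. More than $\delta M$ of them occur with probability at most $2^Me^{-cNtM}$. Since $Nt=\eta\sqrt N$, (A7) follows for large $N_0$.

*Step 3: comparison of two solutions.* For a fixed design, let $G$ be the set of response vectors for which $\mathcal E(f)\le\varepsilon^2t^2$ and all but $3\delta M$ cells are rich. Suppose that $y$ and $y'=y+u$ belong to $G$. Here $u=u_a$, and $y+u$ has entries $y_i+u(x_i)$. Use primes for quantities associated with $y'$.

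Optimality gives subgradients $\psi_{ik}\in\partial\rho_{\tau_k}(r_{ik})$ such that, for every feasible $\tilde f$,

$$2\lambda\sum_k\langle h_k,\tilde h_k-h_k\rangle_\sigma\ge\sum_{i,k}W_k\psi_{ik}(\tilde f_k-f_k)(x_i).\tag{A8}$$

Adding one kernel expansion to all the $h_k$ preserves (2). Apply this with plus and minus the orthogonal projection of $u$ on the span of the $\kappa_\sigma(\cdot-x_i)$. The projection agrees with $u$ on the design, so

$$2\lambda\sum_k\langle h_k,u\rangle_\sigma=\sum_{i,k}W_k\psi_{ik}u(x_i).\tag{A9}$$

Add (A8) for $y$ with $\tilde f=f'$ to (A8) for $y'$ with $\tilde f=f$. Use (A9) for both samples, together with $r'_{ik}-r_{ik}=u(x_i)-(f'_k-f_k)(x_i)$. This gives

$$\sum_{i,k}W_k(\psi'_{ik}-\psi_{ik})(r'_{ik}-r_{ik})+2\lambda\sum_k\|h'_k-h_k\|_\sigma^2\le2\lambda\sum_k\langle h'_k-h_k,u\rangle_\sigma.$$

Every summand on the left is non-negative. Since $\|f'_k-f_k\|_1\le C\varepsilon t$, (A6) bounds the right side by $C\lambda\varepsilon Mt^2$. Therefore

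$$\sum_{i,k}W_k(\psi'_{ik}-\psi_{ik})(r'_{ik}-r_{ik})\le C\varepsilon NMt^2\tag{A10}$$

and $\sum_k\|h'_k-h_k\|_\sigma^2\le C\varepsilon Mt^2$. By (A2), the latter bound implies

$$|b'_k-b_k|\le C(\|f'_k-f_k\|_1+\|h'_k-h_k\|_1)\le C\sqrt\varepsilon\,t,\qquad\sum_j\sup_{B_j}|h'_k-h_k|^2\le C\varepsilon Mt^2.$$

For small $\varepsilon$, we conclude that

$$\max_k\sup_{B_j}|f'_k-f_k|\le t/8\quad\text{for all but }\delta M\text{ cells}.\tag{A11}$$

*Step 4: few perturbations lead into $G$.* Fix any $y\in\mathbb R^n$, and put $\mathcal A=\{a\in\{-1,0,1\}^M:y+u_a\in G\}$. Suppose that $a,a',a''\in\mathcal A$ satisfy $(a'_j,a_j,a''_j)=(1,0,-1)$ for at least $M/54$ indices $j$. Apply Step 3 twice, with base point $y+u_a$ and shifts $u_{a'-a}$ and $u_{a''-a}$.

Since $1/54>6\delta$, at least $\delta M$ of the indicated cells are rich at the base point and satisfy (A11) in both comparisons. In such a cell, consider a residual with $|r_{ik}|\le t/8$. Then $r'_{ik}-r_{ik}\ge3t/8$ and $r''_{ik}-r_{ik}\le-3t/8$. Consequently $\psi'_{ik}=\tau_k$ and $\psi''_{ik}=\tau_k-1$, so that

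$$(\psi'_{ik}-\psi_{ik})(r'_{ik}-r_{ik})+(\psi''_{ik}-\psi_{ik})(r''_{ik}-r_{ik})\ge3t/8.$$

Summation and (A10) give $cNMt^2\le C\varepsilon NMt^2$, which is false for small $\varepsilon$.

Thus $\mathcal A$ contains no such triple. By the Chernoff bound, three independent uniform elements of $\{-1,0,1\}^M$ fail to form one with probability at most $e^{-M/216}$. Hence $|\mathcal A|/3^M\le e^{-M/648}$.

Now let $y$ be the random response vector, and condition on the design. Condition C and the Cauchy–Schwarz inequality give

$$P(y\in G)^2\le(1+Ct^2)^nP(y+u_a\in G).$$

Average over $a\in\{-1,0,1\}^M$ and use $nt^2\le C\eta^2M$. We obtain $P(y\in G)^2\le\exp(C\eta^2M-M/648)$, which is at most $e^{-cM}$ for small $\eta$. Together with (A7), this bounds the probability of $\Omega_n\cap\{\mathcal E(f)\le\varepsilon^2\eta^2/N\}$ by $Ce^{-cM}$. ■

**Proof of Theorem 3** Let $\sigma_n=n^{-1/(d+1)}$, and take $N_0$ from Proposition 3. Theorem 2 covers $\sigma\ge\sigma_n$, and Lemma A3 covers $n\sigma^d\le N_0$. For the remaining bandwidths, $1/(n\sigma^d)\ge\sigma_n$ and $\sigma^{-d}\ge\sqrt n$. By Proposition 3, the bound fails for some such pair in $\Gamma_n$ with probability at most

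$$P(\Omega_n^c)+C|\Gamma_n|e^{-c\sqrt n}\longrightarrow0.\qquad■$$

The upper bounds use a standard localisation argument. Put $Q(f)=\mathcal E(f)+(\lambda/n)\sum_k\|h_k\|_\sigma^2$. With independent random signs $s_i$, define

$$\mathcal U_r=\Big\{u=b+h:\int_{\mathcal X}H(u)\le Cr^2,\ \|h\|_\sigma^2\le\frac{4nr^2}{\lambda}\Big\},\qquad\mathcal R(r)=E\sup_{u\in\mathcal U_r}\Big|\frac1n\sum_is_iu(x_i)\Big|,$$

where $C$ is a sufficiently large constant.

**LEMMA A4** *Assume Condition C. Let $\hat f$ minimise (1) over a convex, possibly random, set containing $f^\circ$. Then*

$$P\{Q(\hat f)>r^2\}\le P\{Q(f^\circ)>r^2/4\}+Cr^{-2}\mathcal R(r).$$

**Proof** Suppose that $Q(f^\circ)\le r^2/4$ and $Q(\hat f)>r^2$. Some $\tilde f$ on the segment between them has $Q(\tilde f)=r^2$. By convexity, its objective (1) is no larger than that of $f^\circ$. The centred average loss therefore oscillates by at least $3r^2/4$ on the non-random set $\{Q\le r^2\}$.

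By (3) and (A1), differences of members of this set have components in $\mathcal U_r$. The check loss is Lipschitz, so symmetrisation and contraction (Ledoux and Talagrand 1991) bound the expected oscillation by $C\mathcal R(r)$. Markov's inequality completes the proof. ■

**Proof of Theorem 4** Take $b_k^\circ=0$ and

$$h_k^\circ=\frac1{n\sigma^d\int\kappa}\sum_i\frac{f_k^*(x_i)}{p(x_i)}\kappa_\sigma(\cdot-x_i).$$

These functions satisfy (2). Extend $f_k^*$ by zero outside $\mathcal X$. Hölder continuity and convexity of $\mathcal X$ give $\int_{\mathbb R^d}\{f_k^*(\cdot-z)-f_k^*\}^2\le C|z|$. By Jensen's inequality, the integrated squared bias of $h_k^\circ$ is at most $C\sigma$. Its integrated variance is at most $C/(n\sigma^d)\le C\sigma$. Also,

$$E\|h_k^\circ\|_\sigma^2\le C\{\sigma^{-d}+(n\sigma^{2d})^{-1}\}\le C\sigma^{-d}.$$

Hence $EQ(f^\circ)\le C\sigma$.

Fix $A\ge1$, put $r^2=A\sigma$, and let $n$ be so large that $r\le1$. The constants below do not depend on $A$. For $u=b+h\in\mathcal U_r$, we have $\|h\|_\sigma^2\le4A\sigma^{-d}$. By (A2) and $\|u\|_1\le C$,

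$$|b|+\|h\|_{L^2(\mathbb R^d)}\le C\sqrt A.$$

Split $u$ according to whether $|u|\le1$. On the part where $|u|>1$, interpolate between $L^1$ and $L^2$. This gives

$$\|u\|_{L^{4/3}(\mathcal X)}\le Cr+C(r^2\sqrt A)^{1/2}\le CA^{3/4}\sigma^{1/2}.\tag{A12}$$

Let $\Phi$ be an even Schwartz function with $0\le\hat\Phi\le1$ and $\hat\Phi=1$ on the unit ball. Put $\Phi_\ell=\ell^{-d}\Phi(\cdot/\ell)$. For a large constant $C_0$, take $\ell=\sigma/C_0$ in case 1 and $\ell=\sigma/(C_0\sqrt{\log n})$ in case 2. In both cases $\ell\le\sigma$ and $1/(n\ell^d)\le C\sigma$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\sup|u-\Phi_\ell*u|\le C\|h\|_\sigma\Big(\int_{|\xi|>\sigma/\ell}\hat\kappa(\xi)\,d\xi\Big)^{1/2}\le C\sqrt A\,\sigma.$$

Indeed, the integral is zero in case 1 and $O(n^{-3})$ in case 2.

Up to this error, $n^{-1}\sum_is_iu(x_i)$ equals $\int_{\mathbb R^d}u\zeta$, where $\zeta=n^{-1}\sum_is_i\Phi_\ell(\cdot-x_i)$. Direct moment calculations give

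$$E\zeta(x)^2\le C\sigma\{1+\operatorname{dist}(x,\mathcal X)/\ell\}^{-2d-2},\qquad E\zeta(x)^4\le C\sigma^2.$$

By (A12) and Hölder's inequality, the integral over $\mathcal X$ contributes at most $CA^{3/4}\sigma$ to $\mathcal R(r)$. The integral over its complement contributes at most

$$C\sqrt A\,E\big\{\|\zeta\|_{L^1(\mathcal X^c)}+\|\zeta\|_{L^2(\mathcal X^c)}\big\}\le C\sqrt A\,(\ell\sqrt\sigma+\sqrt{\ell\sigma})\le C\sqrt A\,\sigma.$$

Lemma A4 now yields $\limsup_nP\{\mathcal E(\hat f)>A\sigma\}\le CA^{-1}+CA^{-1/4}$. Let $A\to\infty$. ■

**Proof of Proposition 4** Here $\sigma$ is fixed. Put $r^2=An^{-\gamma}$ for a fixed $A$, and allow constants to depend on $A$ and $\sigma$. Each $u\in\mathcal U_r$ has bounded norm in the space of the kernel $1+\kappa_\sigma$. It is therefore uniformly bounded, and $Eu(X)^2\le Cr^2$.

Let $\mu_j$ be the eigenvalues of this kernel under the law of $X$. Suppose that $\sum_j\mu_j^\alpha<\infty$ for some $\alpha\in(0,1)$. Expansion in eigenfunctions and the Cauchy–Schwarz inequality give, as in Mendelson (2002),

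$$\mathcal R(r)\le C\Big\{n^{-1}\sum_j\min(\mu_j,r^2)\Big\}^{1/2}\le Cn^{-1/2}r^{1-\alpha}.$$

This is $o(r^2)$ when $\gamma<1/(1+\alpha)$. By Lemma A4, it then suffices to find a feasible $f^\circ$ with $Q(f^\circ)=O_p(n^{-\gamma})$.

For part 1, the kernel is infinitely differentiable, so every $\alpha>0$ is allowed. By the representer theorem, the individual estimates minimise (1) over all constants and all $h_k\in\mathcal H_1$. We may thus take $f^\circ=f^*$. Sorting cannot increase $\sum_k\phi\{f_k(x)-f_k^*(x)\}$ for any convex $\phi$; this is the rearrangement inequality used by Chernozhukov et al. (2010). Take $\phi$ to be Huber's function, which is comparable to $H$, and apply (3).

For part 2, the kernel $e^{-|x-z|/\sigma}$ on $[0,1]$ has eigenvalues $O(j^{-2})$. Taking tensor products, changing to a bounded density and adding a constant preserve summability of the $\alpha$th powers. Every $\alpha>1/2$ is therefore allowed.

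For $v\in C^2[0,1]$, integration by parts gives $v(x)=\int e^{-|x-z|/\sigma}(\Lambda v)(dz)$, where

$$\Lambda v=\frac{v-\sigma^2v''}{2\sigma}\,dz+\frac{v(0)-\sigma v'(0)}2\,\delta_0+\frac{v(1)+\sigma v'(1)}2\,\delta_1.$$

Applying this identity in each coordinate represents any $g\in C^{2d}(\mathcal X)$ as $\kappa_\sigma*\nu_g$. Relative to the measure $\{dz/(2\sigma)+(\delta_0+\delta_1)/2\}^{\otimes d}$, the density of $\nu_g$ is $g+O(\sigma)$, uniformly as $\sigma\to0$. Hence $\nu_g\ge0$ if $g$ is strictly positive and $\sigma$ is small. In particular, the measures $\nu_{f_k^*}$ increase with $k$.

Move the mass at each point to its nearest design point. The resulting expansions $f_k^\circ$ satisfy (2), and their norms are bounded by the total variations of the $\nu_{f_k^*}$. The largest displacement is $O_p\{(\log n/n)^{1/d}\}$, and the kernel is Lipschitz. Therefore

$$Q(f^\circ)=O_p\{(\log n/n)^{2/d}+n^{-\gamma}\}=O_p(n^{-\gamma}).\qquad■$$
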